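# Derivative-free gradient type methods for monotone equations that may have no solution: termination and last-iterate rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang proved that three derivative-free projection methods of RMIL type converge for a monotone system $F(x)=0$ when $F$ is Lipschitz continuous and a solution exists. We analyze these methods without assuming that a solution exists. If $F$ is uniformly continuous, the unchanged methods meet every positive tolerance in finitely many iterations if and only if $\inf\|F\|=0$. If $F$ is Lipschitz continuous and the initial steplength is below an explicit threshold, the last iterate satisfies $\|F(x_k)\|\le\|F(u)\|+O((1+\|x_0-u\|)/\sqrt k)$ for every point $u$. The order $k^{-1/2}$ is sharp for these methods. With two more tests in the line search, a similar bound of order $k^{-p/2}$ holds for $p$-Hölder continuous $F$ and any initial steplength, with a factor on $\|F(u)\|$ that can be chosen close to one. The rates do not depend on the dimension.

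**Keywords:** Monotone equations; Hyperplane projection method; Derivative-free line search; Last-iterate convergence; Inconsistent systems

## 1 Introduction

This paper is concerned with the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. These two properties are assumed throughout. The system need not have a solution, even when $\inf\|F\|=0$. The optimality condition of logistic regression on separable data is a familiar case.

Solodov and Svaiter [16] solved (1) by projecting onto separating hyperplanes. Zhang and Zhou [20], Cheng [4], and Li and Li [10] combined this step with spectral and conjugate gradient directions. Fang [5] derived three directions, MRMIL1–3, from the method of Rivaie *et al.* [13]. His main result [5, Theorem 3.4] states that $\liminf\|F(x_k)\|=0$ and that $x_k$ tends to a solution, provided that $F$ is Lipschitz continuous and (1) is solvable. It gives no rate.

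Later work has weakened the continuity assumption and supplied rates. Hamiss *et al.* [9] proved convergence of a conjugate gradient projection method without Lipschitz continuity. For the direction $-F(x_k)$, Yoon *et al.* [18] obtained the rate $O(k^{-p/2})$ for the *best* iterate when $F$ is $p$-Hölder continuous. Gorbunov *et al.* [7] and Cai *et al.* [3] proved the rate $O(k^{-1/2})$ for the *last* iterate of the extragradient method with Lipschitz $F$. Shen and Kılınç-Karzan [15] gave parameter-free versions. All these results assume that a solution exists.

Problems without solutions are well understood for nonexpansive iterations, such as the proximal point method; see Pazy [12], Baillon *et al.* [1], and Park and Ryu [11]. That theory does not cover projection steps with a line search and a memory term.

Let $v$ be the element of least norm in the closure of the range of $F$. We prove three results, none of which assumes solvability.

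1. **Fang's methods with arbitrary parameters** (Theorem 3.3). For uniformly continuous $F$, they stop for every positive tolerance if and only if $v=0$. For merely continuous $F$, the iterates converge to a solution if there is one. Otherwise the normalized displacement $(x_0-x_k)/\Lambda_k$, defined in the theorem, converges to $v$.

2. **Fang's methods with a small initial steplength** (Theorem 3.6). Let $F$ be $L$-Lipschitz, and let the initial steplength $s$ and the direction parameter $\gamma$ satisfy $Ls\le\min\{1/6,\gamma\}$. Then, with an explicit $\underline\alpha>0$,
$$\|F(x_k)\|\le\|F(u)\|+\frac{3\|x_0-u\|+30s\|F(x_0)\|}{\underline\alpha\sqrt{k+1}}\qquad\text{for all }u\text{ and }k.$$
Hence $F(x_k)\to v$. The error is $o(k^{-1/2})$ when $v$ is a value of $F$.

3. **A stricter line search with any initial steplength** (Theorem 3.9 and Corollary 3.10). For $p$-Hölder continuous $F$ and large $k$, the last iterate obeys a similar bound of order $k^{-p/2}$, with a factor on $\|F(u)\|$ that can be chosen close to one. Neither $p$ nor the Hölder constant has to be known. With restarts, $F(x_k)\to v$.

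For solvable systems, the third result attains at the last iterate the order known for the best iterate [18], with no logarithmic loss. To our knowledge, this rate for $p<1$ and the residual bounds without solvability are new for hyperplane projection methods, even with the direction $-F(x_k)$. Our claims concern this class of methods. Anchored methods [17, 19] form a different class and reach $O(1/k)$ on solvable Lipschitz problems.

The main device is to measure the distance from $x_k$ to a proximal point trajectory instead of a solution. Comparing two orbits is classical for nonexpansive maps [11, 12]. We also borrow the residual estimate for extragradient steps [7], the form of the potential in [8], and the use of an earlier iterate as a comparison point [14].

Section 2 describes the methods and Sect. 3 contains the proofs. Section 4 gives examples that delimit the results, and Sect. 5 concludes. Norms are Euclidean, and $a_+=\max\{a,0\}$.

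## 2 Algorithm

Write $F_k=F(x_k)$, $r_k=\|F_k\|$, $y_{k-1}=F_k-F_{k-1}$ and $\beta_k=F_k^Ty_{k-1}/\|d_{k-1}\|^2$. Fix $0<\gamma<1$. The directions of [5] start from $d_0=-F_0$ and continue as follows.

*MRMIL1 direction:*
$$d_k=-\Big(1+\frac{(F_k^Ty_{k-1})^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^2}\Big)F_k+\beta_kd_{k-1}.$$

*MRMIL2 direction:*
$$d_k=-\Big(1+\frac{(F_k^Td_{k-1})^2\|y_{k-1}\|^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^4}\Big)F_k+\beta_kd_{k-1}.$$

*MRMIL3 direction:*
$$d_k=-F_k+\beta_kd_{k-1}-\frac{\beta_k}{4\gamma}y_{k-1}.$$

By [5, (14), (16), (18)], whose derivation uses no property of $F$, all three satisfy

$$F_k^Td_k\le-(1-\gamma)r_k^2,\qquad\text{and hence}\qquad\|d_k\|\ge(1-\gamma)r_k. \tag{2}$$

Applying the Cauchy–Schwarz inequality to each term also gives

$$\|d_k+F_k\|\le\Big(\xi_k+\frac{\xi_k^2}{4\gamma}\Big)r_k,\qquad \xi_k=\frac{\|y_{k-1}\|}{\|d_{k-1}\|},\quad\xi_0=0. \tag{3}$$

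Section 3 uses only (2) and (3), so it also covers $d_k=-F_k$.

If $F(z)\ne0$, the projection of $x_k$ onto the hyperplane through $z$ with normal $F(z)$ is
$$\Pi_k(z)=x_k-\frac{F(z)^T(x_k-z)}{\|F(z)\|^2}F(z).$$
The first algorithm is that of [5], without its cap on the number of iterations.

**Algorithm 1** (MRMIL)

*Step 0:* Choose $x_0\in\mathbb R^n$, $\sigma>0$, $s>0$, $\rho,\gamma\in(0,1)$ and $\epsilon\ge0$. Put $k=0$.

*Step 1:* Stop if $r_k\le\epsilon$. Otherwise compute $d_k$.

*Step 2:* Let $\alpha_k$ be the largest $\alpha\in\{s,\rho s,\rho^2s,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies
$$-F(z)^Td_k\ge\sigma\alpha\|F(z)\|\,\|d_k\|^2. \tag{4}$$
Put $z_k=x_k+\alpha_kd_k$.

*Step 3:* Stop if $\|F(z_k)\|\le\epsilon$. Otherwise put $x_{k+1}=\Pi_k(z_k)$, increase $k$ by one and return to Step 1.

Step 2 is finite by (2) and continuity.

The second algorithm shortens the steps when the residual rises above its smallest previous value. Fix $\vartheta\in(0,1]$, put $c=\gamma/50$, and define

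$$m_k=\min_{j\le k}r_j,\qquad \phi_k=1-\frac{r_k-m_k}{\vartheta m_k},\qquad \eta_k=c\,\vartheta\,\phi_k^2\,m_k. \tag{5}$$

**Algorithm 2** (MRMIL with residual control) Proceed as in Algorithm 1, but in Step 2 require both (4) and

$$\|F(z)-F_k\|\le\eta_k,\qquad\|F(\Pi_k(z))-F_k\|\le\eta_k. \tag{6}$$

The first test in (6), with a fixed multiple of $r_k$ in place of $\eta_k$, is the test used in [18]. Lemma 3.7 shows that Algorithm 2 is well defined. Each trial costs at most two evaluations of $F$, and the storage remains $O(n)$.

For a completed iteration of either algorithm, set
$$G_k=F(z_k),\qquad \lambda_k=\frac{G_k^T(x_k-z_k)}{\|G_k\|^2},\qquad e_k=z_k-x_{k+1},$$
$$t_k=\|x_{k+1}-x_k\|,\qquad \tau_k=\alpha_k\|d_k\|.$$
Then $\lambda_k>0$, $x_{k+1}=x_k-\lambda_kG_k$, and $e_k$ is the component of $\alpha_kd_k$ orthogonal to $G_k$. Together with (4), this gives

$$G_k^Te_k=0,\qquad\|e_k\|\le\alpha_k\|d_k+G_k\|,\qquad\sigma\tau_k^2\le t_k\le\tau_k\le1/\sigma. \tag{7}$$

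## 3 Convergence analysis

Unless a positive tolerance is mentioned, we take $\epsilon=0$ and suppose that the run is infinite, since a finite run then ends at an exact solution. Each result needs at most one of the following conditions.

**Assumption 3.1**

(a) $F$ is uniformly continuous on $\mathbb R^n$.

(b) $F$ is $L$-Lipschitz on $\mathbb R^n$, and $Ls\le\min\{1/6,\gamma\}$.

(c) There are $L\ge1$ and $p\in(0,1]$ such that $\|F(x)-F(y)\|\le L\|x-y\|^p$ whenever $\|F(x)\|\le8r_0$ and $\|x-y\|\le1$.

We use the following standard facts [2, Chaps. 20 and 21]. A continuous monotone map on $\mathbb R^n$ is maximal monotone. Therefore $I+\lambda F$ is a bijection for every $\lambda>0$, and the closure $R$ of the range of $F$ is convex. The least-norm element $v$ of $R$ satisfies $\|v\|=\inf\|F\|$ and

$$v^T(w-v)\ge0,\qquad\|w-v\|^2\le\|w\|^2-\|v\|^2\qquad(w\in R). \tag{8}$$

**Lemma 3.1** *Consider either algorithm. Fix $j\ge0$ and $u\in\mathbb R^n$, and define*
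$$u_j=u,\qquad u_{k+1}+\lambda_kF(u_{k+1})=u_k\quad(k\ge j).$$
*Put $h_k=F(u_{k+1})$ and $D_k=\|x_k-u_k\|$. Then $\|h_k\|\le\|F(u)\|$, and*

$$D_{k+1}^2\le D_k^2-t_k^2+2\lambda_k\tau_k\|F(u)\|, \tag{9}$$

$$D_{k+1}^2\le D_k^2-\tfrac12\lambda_k^2\|G_k-h_k\|^2+2\|e_k\|^2. \tag{10}$$

*Proof* Monotonicity at $u_k$ and $u_{k+1}$ gives $(F(u_k)-h_k)^Th_k\ge0$. Thus $\|F(u_{k+1})\|\le\|F(u_k)\|$, which proves the first claim.

Next,
$$x_k-u_k=(x_{k+1}-u_{k+1})+\lambda_k(G_k-h_k).$$
Take squared norms, write $x_{k+1}=z_k-e_k$ in the cross term, and use $(G_k-h_k)^T(z_k-u_{k+1})\ge0$. We obtain
$$D_{k+1}^2-D_k^2\le2\lambda_k(G_k-h_k)^Te_k-\lambda_k^2\|G_k-h_k\|^2.$$
Young's inequality gives (10). Since $G_k^Te_k=0$ and $\lambda_kG_k-e_k=x_k-z_k$, the right side also equals
$$-t_k^2+2\lambda_kh_k^T(x_k-z_k)-\lambda_k^2\|h_k\|^2.$$
This gives (9). □

If $F(x^*)=0$ and $u=x^*$, then $u_k\equiv x^*$, and (9) becomes the inequality of [16],

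$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-t_k^2. \tag{11}$$

**Lemma 3.2** *Consider Algorithm 1. Let $F$ be uniformly continuous on a convex set $\Omega$ that contains the closed unit ball around every iterate. For each $a>0$ there is $\tau(a)>0$, depending only on $a$, the parameters and the modulus of continuity, such that $\tau_k\ge\tau(a)$ whenever $r_0,\dots,r_k\ge a$.*

*Proof* Uniform continuity on a convex set implies
$$B=\sup\{\|F(x)-F(y)\|:x,y\in\Omega,\ \|x-y\|\le1/\sigma\}<\infty.$$
By (2) and (7), $\xi_k\le\xi:=B/((1-\gamma)a)$. Hence (2) and (3) give
$$-F_k^Td_k\ge\chi r_k\|d_k\|,\qquad\chi=\frac{1-\gamma}{1+\xi+\xi^2/(4\gamma)}<1.$$
Choose $0<\tau'\le\min\{1,\chi/(4\sigma)\}$ such that $\|F(x)-F(y)\|\le\chi a/2$ for $x,y\in\Omega$ with $\|x-y\|\le\tau'$.

If $\alpha\|d_k\|\le\tau'$, the trial point satisfies $\|F(z)\|\le\frac32r_k$, and
$$-F(z)^Td_k\ge\tfrac12\chi r_k\|d_k\|\ge\sigma\alpha\|F(z)\|\,\|d_k\|^2.$$
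Such a trial is accepted. So we may take $\tau(a)=\min\{s(1-\gamma)a,\rho\tau'\}$. □

**Theorem 3.3** *Consider Algorithm 1 with arbitrary parameters.*

(i) *Suppose Assumption 3.1(a) holds and $\epsilon>0$. If $\|F(u)\|\le\sigma\epsilon\,\tau(\epsilon)/4$, the algorithm stops after at most*
$$\frac{2\|x_0-u\|^2}{\sigma^2\tau(\epsilon)^4}$$
*completed iterations, at a point $x_k$ or $z_k$ with residual at most $\epsilon$. In particular, it stops for every $\epsilon>0$ if and only if $\inf\|F\|=0$.*

(ii) *Let $\epsilon=0$, with no part of Assumption 3.1 imposed. If (1) has a solution, then $x_k$ converges to a solution. Otherwise $\Lambda_k=\sum_{j<k}\lambda_j\to\infty$ and $(x_0-x_k)/\Lambda_k\to v$.*

*Proof* (i) In a completed iteration, $\lambda_k=t_k/\|G_k\|\le t_k/\epsilon$. Lemma 3.2 with $\Omega=\mathbb R^n$ and (7) give $\tau_k\le t_k/(\sigma\tau(\epsilon))$. The last term of (9) is therefore at most $t_k^2/2$, and
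$$D_{k+1}^2\le D_k^2-\tfrac12\sigma^2\tau(\epsilon)^4.$$
Summation proves the bound. A suitable $u$ exists for every $\epsilon$ when $\inf\|F\|=0$. If $\epsilon<\inf\|F\|$, neither stopping test can hold.

(ii) The solvable case follows the usual argument; compare [9, 16]. By (11), the iterates are bounded and $t_k\to0$. Lemma 3.2, applied on a large ball, and (7) exclude $\inf r_k>0$. Since every $r_k$ is positive, some accumulation point is a solution. By (11), the whole sequence converges to it.

Now suppose that there is no solution. For any $u$, Lemma 3.1 with $j=0$ gives $\|u_k-u\|\le\Lambda_k\|F(u)\|$. Using (9) and $\tau_k\le1/\sigma$, we get

$$\|x_k-u\|\le\Lambda_k\|F(u)\|+\Big(\|x_0-u\|^2+\frac2\sigma\Lambda_k\|F(u)\|\Big)^{1/2}. \tag{12}$$

If $\Lambda_k$ were bounded, then $x_k$ and $z_k$ would be bounded, and $t_k=\lambda_k\|G_k\|\to0$. Compactness would also give $\inf r_k>0$, contradicting Lemma 3.2 and (7). Thus $\Lambda_k\to\infty$.

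Since $u$ is arbitrary, (12) yields $\limsup\|x_0-x_k\|/\Lambda_k\le\|v\|$. The vector $(x_0-x_k)/\Lambda_k$ is a convex combination of the $G_j$, so it lies in $R$. Now apply (8). □

We turn to the last iterate.

**Lemma 3.4** *If $d\ne0$ and $\|G+d\|\le\frac12\|d\|$, then $G\ne0$ and*
$$-G^Td\ge\tfrac23\|G\|^2,\qquad-G^Td\ge\tfrac{\sqrt3}2\|G\|\,\|d\|.$$

*Proof* Squaring the hypothesis gives $-2G^Td\ge\|G\|^2+\frac34\|d\|^2$. The claims follow from $\frac12\|d\|\le\|G\|\le\frac32\|d\|$ and the arithmetic–geometric mean inequality. □

Put
$$q_k=\|G_k-F_k\|,\qquad w_k=\|F_{k+1}-G_k\|,\qquad Y_k=\|y_{k-1}\|,\quad Y_0=0,$$
$$V_k=r_k^2+\tfrac14Y_k^2,\qquad Q_k=\tfrac12q_k^2+\tfrac14Y_k^2.$$

**Lemma 3.5** *Suppose Assumption 3.1(b) holds, and consider Algorithm 1. Then*

$$\|e_k\|^2\le18s^2Q_k,\qquad w_k^2\le\tfrac12Q_k,\qquad V_{k+1}\le V_k-\tfrac14Q_k. \tag{13}$$

*Moreover, $\lambda_k\ge\frac23\underline\alpha$, where $\underline\alpha=\min\{s,\rho/(2\sigma r_0)\}$.*

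*Proof* By (7), $\xi_k\le Ls\le\min\{1/6,\gamma\}$. Thus (3) gives

$$\|d_k+F_k\|\le\tfrac54\xi_kr_k\le\tfrac5{24}r_k,\qquad\tfrac{19}{24}r_k\le\|d_k\|\le\tfrac{29}{24}r_k. \tag{14}$$

For $k\ge1$ we have $r_k\le r_{k-1}+Y_k\le(\frac{24}{19}+\frac16)\|d_{k-1}\|$. Substitution in the first inequality of (14) shows that $\|d_k+F_k\|\le2Y_k$, which also holds for $k=0$. By (7) and the Cauchy–Schwarz inequality,
$$\|e_k\|^2\le s^2(q_k+2Y_k)^2\le18s^2Q_k.$$
Hence $w_k^2\le L^2\|e_k\|^2\le Q_k/2$.

Any three vectors satisfy

$$\|a'\|^2-\|a\|^2=\|a'-b\|^2-\|a-b\|^2+2(a'-a)^Tb. \tag{15}$$

Monotonicity at $x_k$ and $x_{k+1}$ gives $(F_{k+1}-F_k)^TG_k\le0$. So (15) yields $r_{k+1}^2-r_k^2\le w_k^2-q_k^2$. Since $Y_{k+1}^2\le2q_k^2+2w_k^2$, we conclude that
$$V_{k+1}-V_k\le\tfrac32w_k^2-Q_k\le-\tfrac14Q_k.$$
This proves (13). In particular, $r_k\le r_0$.

Finally, every trial point satisfies
$$\|F(z)+d_k\|\le\big(\tfrac16+\tfrac5{19}\big)\|d_k\|\le\tfrac12\|d_k\|.$$
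By Lemma 3.4, the test (4) holds when $\sigma\alpha\|d_k\|\le\sqrt3/2$. By (14), this is the case for $\alpha\le1/(2\sigma r_0)$. Therefore $\alpha_k\ge\underline\alpha$, and Lemma 3.4 gives $\lambda_k\ge\frac23\alpha_k$. □

**Theorem 3.6** *Suppose Assumption 3.1(b) holds, and consider Algorithm 1. For every $u\in\mathbb R^n$ and $k\ge0$,*

$$\|F(x_k)\|\le\|F(u)\|+\frac{3\|x_0-u\|+30sr_0}{\underline\alpha\sqrt{k+1}}. \tag{16}$$

*Consequently $F(x_k)\to v$. If $v$ is a value of $F$, then $\|F(x_k)-v\|=o(k^{-1/2})$. If $F(x^*)=0$, then*

$$\|F(x_k)\|\le\frac{8\|x_0-x^*\|}{\underline\alpha\sqrt{k+1}}. \tag{17}$$

*Proof* By (13), $\sum Q_j\le4r_0^2$ and $\sum\|e_j\|^2\le72s^2r_0^2$. Start the sequence of Lemma 3.1 at $u_0=u$. Summing (10) shows that $D_k$ is bounded and that

$$\sum_{j\ge0}\|G_j-h_j\|^2\le\frac9{4\underline\alpha^2}\big(2\|x_0-u\|^2+288s^2r_0^2\big). \tag{18}$$

For $j\le k$,
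$$r_k\le\sqrt{V_j}\le r_j+\tfrac12Y_j\le\|F(u)\|+\|G_j-h_j\|+\big(q_j+\tfrac12Y_j\big).$$
Also $(q_j+Y_j/2)^2\le3Q_j$. The triangle inequality in $\mathbb R^{k+1}$ now gives
$$\sqrt{k+1}\,\big(r_k-\|F(u)\|\big)_+\le\frac3{2\underline\alpha}\big(\sqrt2\|x_0-u\|+17sr_0\big)+\sqrt{12}\,r_0.$$
As $\underline\alpha\le s$, this proves (16). Taking $u=x^*$ and using $sr_0\le\|x_0-x^*\|/6$ proves (17). Since $u$ is arbitrary, (16) also gives $\limsup r_k\le\|v\|$, so $F_k\to v$ by (8).

Suppose now that $F(u)=v$. Then $\|h_j\|\le\|v\|$ forces $h_j=v$. Hence
$$\sum_{j<k}\lambda_j(G_j-v)=(x_0-u)-(x_k-u_k)$$
is bounded. The numbers $v^T(G_j-v)$ are nonnegative by (8), and $\lambda_j\ge\frac23\underline\alpha$, so they are summable. Together with (18), this gives
$$\sum_j\big(\|G_j\|^2-\|v\|^2\big)=\sum_j\big(\|G_j-v\|^2+2v^T(G_j-v)\big)<\infty.$$

We have $x_{k+2}-z_k=-\lambda_{k+1}G_{k+1}-e_k$ and $\|F_{k+2}-G_k\|\le Y_{k+2}+w_k$. Monotonicity at $x_{k+2}$ and $z_k$ therefore implies
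$$(F_{k+2}-G_k)^TG_{k+1}\le\lambda_{k+1}^{-1}(Y_{k+2}+w_k)\|e_k\|.$$
Applying (15) with $a'=F_{k+2}$, $a=G_k$ and $b=G_{k+1}$, we find
$$V_{k+2}-\|v\|^2\le\|G_k\|^2-\|v\|^2+w_{k+1}^2+\frac3{\underline\alpha}(Y_{k+2}+w_k)\|e_k\|+\tfrac14Y_{k+2}^2.$$
The right side is summable, because $w_k$, $Y_k$ and $\|e_k\|$ are square summable. Thus $V_k-\|v\|^2$ is nonnegative, nonincreasing and summable, and so it is $o(1/k)$. By (8), it bounds $\|F_k-v\|^2$. □

The proof that $V_k$ decreases depends on Lipschitz continuity. Algorithm 2 instead forces $r_k$ to stay below $(1+\vartheta)m_k$. Its steps become short near this ceiling, and we must show that it does not stall there.

**Lemma 3.7** *Algorithm 2 is well defined. For all $k$,*

$$0<\phi_k\le1,\qquad\phi_{k+1}\ge(1-c)\phi_k,\qquad\|d_k+F_k\|\le2\eta_k. \tag{19}$$

*In particular, $r_k<(1+\vartheta)m_k$. A trial $\alpha$ is accepted if $\alpha\|d_k\|\le1/(2\sigma)$ and $\|F(x)-F_k\|\le\eta_k$ for all $x$ with $\|x-x_k\|\le\alpha\|d_k\|$. Moreover, $\lambda_k\ge\frac23\alpha_k$, and for all $j\le l$ and $u\in\mathbb R^n$,*

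$$\sum_{k=j}^l\alpha_k^2\big(r_k-\eta_k-\|F(u)\|\big)_+^2\le\tfrac92\|x_j-u\|^2+81\sum_{k=j}^l\alpha_k^2\eta_k^2. \tag{20}$$

*Proof* We have $\phi_0=1$ and $d_0=-F_0$. Suppose that $0<\phi_k\le1$ and $\|d_k+F_k\|\le2\eta_k$. Then $\eta_k\le cm_k\le cr_k$ and $\|d_k\|\ge(1-2c)r_k$.

A trial that passes the first test in (6) satisfies
$$\|F(z)+d_k\|\le3\eta_k\le\tfrac12\|d_k\|.$$
Lemma 3.4 shows that $\Pi_k(z)$ is defined and that (4) holds if $\alpha\|d_k\|\le1/(2\sigma)$. Since $\|\Pi_k(z)-x_k\|\le\alpha\|d_k\|$, the acceptance criterion follows. By continuity, the line search is finite. Lemma 3.4 and (7) also give

$$\lambda_k\ge\tfrac23\alpha_k,\qquad\|e_k\|\le3\alpha_k\eta_k. \tag{21}$$

The second test in (6) gives $\|y_k\|\le\eta_k$. If $r_{k+1}\ge m_k$, then $m_{k+1}=m_k$ and $\phi_{k+1}\ge\phi_k-c\phi_k^2$. Otherwise $\phi_{k+1}=1$ and $m_{k+1}\ge(1-c)m_k$. In both cases,
$$\phi_{k+1}\ge(1-c)\phi_k,\qquad\eta_{k+1}\ge(1-c)^2\eta_k.$$
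Furthermore, $\xi_{k+1}\le\eta_k/((1-2c)r_k)\le\gamma$ and $r_{k+1}\le(1+c)r_k$. By (3),
$$\|d_{k+1}+F_{k+1}\|\le\frac{5(1+c)}{4(1-2c)(1-c)^2}\,\eta_{k+1}\le2\eta_{k+1}.$$
This completes the induction.

To obtain (20), sum (10) and use (21) together with $\|G_k-h_k\|\ge(r_k-\eta_k-\|F(u)\|)_+$. □

**Lemma 3.8** *Suppose Assumption 3.1(c) holds, and consider Algorithm 2. There is a constant $C_1$, depending only on $p,s,\sigma,\rho,\gamma,\vartheta$, with the following property. If*
$$\Delta_N:=C_1\Big(\frac1{N+1}\sum_{k=0}^N\alpha_k^2m_k^2\Big)^{1/2}<1,$$
*then $r_N\le2L\Delta_N^p$.*

*Proof* We use a level-set iteration in the manner of De Giorgi. For $i\ge0$, put
$$I_i=\{k\le N:\phi_k\le4^{-i}\},\qquad W_i=\sum_{k\in I_i}\alpha_k^2m_k^2.$$
We first show that

$$W_{i+1}\le16^{-i}W_i. \tag{22}$$

This is clear for $i=0$. Let $i\ge1$, and let $\{j,\dots,l\}$ be a maximal block of consecutive indices in $I_i$. Since $\phi_0=1$, we have $j\ge1$ and $\phi_{j-1}>4^{-i}$. Hence $\phi_j\ge(1-c)4^{-i}$ by (19).

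On the block, $r_k>m_k$, so $m_k$ has a constant value $m$, and $\eta_k\le c\vartheta m16^{-i}$. If $k$ belongs both to the block and to $I_{i+1}$, then
$$r_k-\eta_k-r_j=\vartheta m(\phi_j-\phi_k-c\phi_k^2)\ge\tfrac12\vartheta m4^{-i}.$$
Apply (20) on the block with $u=x_j$, so that the distance term vanishes. Adding over the blocks gives
$$\tfrac14\,16^{-i}W_{i+1}\le81c^2\,256^{-i}W_i.$$
Since $324c^2<1$, this proves (22). It follows that $W_i\le4^{-i(i-1)}W_0$.

Next we bound each term of $W_i$ from below. By Lemma 3.7 and Assumption 3.1(c), a trial is accepted when
$$\alpha\|d_k\|\le\min\{1,\ 1/(2\sigma),\ (\eta_k/L)^{1/p}\}.$$
So either $\alpha_k=s$, or $\alpha_k\|d_k\|$ exceeds $\rho$ times this minimum. Also $\|d_k\|\le(1+2c)r_k\le3m_k$.

Put $\mu=\min\{1,(m_N/L)^{1/p}\}$. Then $\mu\le m_N$, because $L\ge1$ and $p\le1$. For $k\in I_i\setminus I_{i+1}$ we have $\eta_k\ge c\vartheta16^{-i-1}m_N$, and hence
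$$\alpha_km_k\ge c_116^{-i/p}\mu,\qquad c_1=\min\Big\{s,\ \frac\rho{6\sigma},\ \frac\rho3\Big(\frac{c\vartheta}{16}\Big)^{1/p}\Big\}.$$

Since $\phi_k>0$, the sets $I_i\setminus I_{i+1}$ partition $\{0,\dots,N\}$. Counting their elements gives
$$N+1\le\frac{W_0}{c_1^2\mu^2}\sum_{i\ge0}4^{-i(i-1)}256^{i/p}=:\frac{C_1^2W_0}{\mu^2}.$$
The series converges for every $p>0$. Thus $\mu\le\Delta_N$. If $\Delta_N<1$, this means $m_N\le L\Delta_N^p$, and the claim follows from $r_N\le2m_N$. □

**Theorem 3.9** *Suppose Assumption 3.1(c) holds, and consider Algorithm 2 with arbitrary parameters. Put $C=5C_1/\vartheta$. For every $u\in\mathbb R^n$ and every $k$ with $k+1>C^2\|x_0-u\|^2$,*

$$\|F(x_k)\|\le\max\Big\{(1+\vartheta)^2\|F(u)\|,\ 2L\Big(\frac{C\|x_0-u\|}{\sqrt{k+1}}\Big)^p\Big\}. \tag{23}$$

*In particular, $F(x_k)\to0$ if and only if $\inf\|F\|=0$. If (1) is solvable, then $x_k$ converges to a solution and $\|F(x_k)\|=O(k^{-p/2})$.*

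*Proof* If $m_k\le(1+\vartheta)\|F(u)\|$, then (23) follows from $r_k\le(1+\vartheta)m_k$. Otherwise, for every $j\le k$,
$$r_j-\eta_j-\|F(u)\|\ge\vartheta m_j\Big(\frac1{1+\vartheta}-c\Big)\ge0.48\,\vartheta m_j.$$
Since $\eta_j\le\vartheta m_j/50$, inequality (20) gives
$$\Big(0.48^2-\frac{81}{2500}\Big)\vartheta^2\sum_{j=0}^k\alpha_j^2m_j^2\le\tfrac92\|x_0-u\|^2.$$
The sum is therefore at most $25\|x_0-u\|^2/\vartheta^2$, and Lemma 3.8 proves (23).

Letting $k\to\infty$ and then varying $u$ gives $\limsup r_k\le(1+\vartheta)^2\|v\|$. As $r_k\ge\|v\|$, the equivalence follows. In the solvable case, take $u$ to be a solution to obtain the rate. By (11), the iterates are bounded. Any accumulation point is a solution, and (11) then gives convergence. □

The proofs use Assumption 3.1(c) only when $x$ is an iterate. For solvable systems the iterates are bounded, so local $p$-Hölder continuity is enough. Restarts remove the factor $(1+\vartheta)^2$ in the limit.

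**Corollary 3.10** *Suppose Assumption 3.1(c) holds. Run Algorithm 2, and whenever the sum of $t_k^2$ since the last start exceeds $1$, halve $\vartheta$ and start again from the new iterate. Then $F(x_k)\to v$. If (1) is solvable, then $x_k$ converges to a solution and $\|F(x_k)\|=O(k^{-p/2})$.*

*Proof* Number the runs from $0$, and let $\vartheta$ denote the initial value. If $x_j$ belongs to run $i$ and $k\ge j$, Lemma 3.7 gives

$$r_k\le r_j\prod_{l\ge i}(1+2^{-l}\vartheta). \tag{24}$$

In particular, $r_k\le e^2r_0<8r_0$, so Assumption 3.1(c) applies at every iterate.

Suppose there are finitely many restarts. By (11), this is so whenever (1) is solvable. In the last run, $\sum t_k^2\le1$, and $t_k=\lambda_k\|G_k\|\ge\alpha_km_k/2$ by (6) and (21). Lemma 3.8 gives $r_k=O(k^{-p/2})$, so $F_k\to0=v$. In the solvable case, the iterates converge as in Theorem 3.9.

Suppose there are infinitely many restarts. Then $\sum t_k^2=\infty$ and $\eta_k\to0$. By (24), $r_k$ has a limit $r_\infty$. Inequality (20) remains valid across restarts, since it is a sum of one-step estimates. If $r_\infty>\|F(u)\|$ for some $u$, then (20) with $j$ large gives $\sum\alpha_k^2<\infty$. This is impossible, because $t_k\le2\alpha_kr_k$. Hence $r_\infty=\|v\|$, and (8) gives $F_k\to v$. □

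## 4 Examples

The examples in this section are analytical; we report no numerical experiments. Points of $\mathbb R^2$ are written $(a,b)$.

**Example 4.1** (The order $k^{-1/2}$ is sharp) We use a slow rotation, as in [6]. Fix $N$, and put
$$L=\frac{\min\{1/6,\gamma\}}s,\qquad\omega=\frac L{\sqrt{N+1}},\qquad F(a,b)=\omega(-b,a).$$
Assumption 3.1(b) holds, and $x^*=0$. Since $F(z)^Tz=0$, every projection hyperplane contains the origin. Thus $\|x_{k+1}\|^2=\|x_k\|^2-t_k^2$.

For either algorithm, (14) or (19) gives
$$t_k\le\tfrac{29}{24}s\omega\|x_k\|\le\frac{\|x_k\|}{4\sqrt{N+1}}.$$
Hence $\|x_N\|^2\ge\frac{15}{16}\|x_0\|^2$, and
$$\|F(x_N)\|\ge\frac{0.9\,L\|x_0-x^*\|}{\sqrt{N+1}}.$$
So the worst-case order in (16), in (17), and in (23) with $p=1$ cannot be improved.

**Example 4.2** (Theorem 3.6 needs a restriction on $s$) Let $0<\delta<1/(\sigma s)$ and $F(a,b)=(\delta,b/s)$. Here $Ls=1$ and $\inf\|F\|=\delta$. Choose $x_0=(0,b_0)$ with $r_0^2=\delta/(\sigma s)$.

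The first trial point of Algorithm 1 is $(-s\delta,0)$, and it satisfies (4) with equality. Thus $x_1=(-s\delta,b_0)$ and $y_0=0$, so each of the three directions gives $d_1=-F_1=-F_0$. The same step then repeats forever, and
$$\frac{\|F(x_k)\|}{\inf\|F\|}=(\sigma s\delta)^{-1/2}\qquad\text{for all }k.$$
This ratio is unbounded as $\delta\to0$. For Algorithm 1 with $Ls=1$, inequality (16) therefore fails even if $\|F(u)\|$ is multiplied by a constant.

**Example 4.3** (Neither hypothesis of [5] holds) Let $0<p<1$ and
$$F(a,b)=(e^a,\ |b|^p\operatorname{sgn}b).$$
This monotone map has no zero and is not locally Lipschitz. It satisfies Assumption 3.1(c), since $e^a\le8r_0$ on the relevant level set. Taking $u=(-\ln(k+1),0)$ in (23) shows that Algorithm 2 achieves
$$\|F(x_k)\|=O\big(k^{-p/2}\ln^pk\big).$$

## 5 Conclusion

The MRMIL methods can be analyzed without assuming that the monotone system has a solution. For uniformly continuous $F$, the necessary condition $\inf\|F\|=0$ is also sufficient for termination at every positive tolerance. For Lipschitz $F$ and a small initial steplength, the unchanged methods satisfy a last-iterate bound of sharp order, and $F(x_k)$ tends to the least-norm vector $v$. A stricter line search gives a last-iterate bound for Hölder continuous $F$ without knowledge of any constant.

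We have not determined the largest admissible value of $Ls$ in Theorem 3.6, and we have not proved that the exponent $p/2$ is sharp for $p<1$.
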